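# PRIORITY-AWARE EXPLAINABLE CLUSTERING WITH OPTIMAL RATIOS AND (1+δ)k LEAVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A threshold tree explains a $k$-medians clustering by routing each point to a center through tests on single features. In the priority-aware problem, the centers are ranked, and points near highly ranked centers should lose less accuracy. Under the $\ell_1$ norm, the best known algorithm gives the center of rank $i$ a competitive ratio of $\tilde O(\log i)$ using $O(k(\log\log k)^{1+\varepsilon})$ leaves.

For every fixed $\delta>0$, we construct a random tree with at most $(1+\delta)k$ leaves in which this ratio is $O(\min\{\log 2k,\ \tau\log 2\tau\})$, where $\tau=\log(2k)/\log(2k/i)$. The ratio is always $O(\log 2i)$, and it is *constant* for the first $k^{0.99}$ centers. For each $i$, no better guarantee is possible for the first $i$ centers. We also show that with $k+n$ leaves, $1\le n\le k$, the optimal ratio for the top center is $\Theta(\log(2k/n))$.

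## 1 INTRODUCTION

A $k$-medians clustering under the $\ell_1$ norm is specified by centers $c_1,\dots,c_k\in\mathbb R^d$, with each point assigned to the nearest one. Such an assignment depends on all $d$ features at once, which makes it hard to inspect. Moshkovitz, Dasgupta, Rashtchian, and Frost (2020) suggested replacing it with a *threshold tree* $\mathcal T$, whose internal nodes compare one feature with one number and whose leaves name centers. A point $x$ then pays its distance to the center $\mathcal T(x)$ at its leaf. With $k$ leaves, the expected payment can be kept within a factor $O(\log k)$ of the distance to the nearest center, and this is tight (Gupta et al., 2023; Makarychev and Shan, 2023).

Some clusters matter more than others. For this reason, Anonymous (2026) introduced *priority-aware* explainable clustering and proved two upper bounds.

- For priority classes $P_1,\dots,P_s$ of nondecreasing size, $sk$ leaves suffice to give class $P_j$ the ratio $O(\log s\cdot\log|P_j|)$.
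- For fully ranked centers, $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves suffice to give rank $i$ the ratio $O_\varepsilon(\log i\cdot(\log\log\log i)^{1+\varepsilon})$.

Two questions remain. Can a tree of linear size serve all ranks at once? And must the ratio grow like $\log i$ at all?

**Our results.** We show that $(1+\delta)k$ leaves serve any number of priority levels, and that polynomially many centers can have a constant ratio. For priority classes, the result is as follows.

**Theorem 1.1.** *Fix $\delta\in(0,1]$. Given $k$ centers partitioned into classes with $|P_1|\le\dots\le|P_s|$, a randomized polynomial-time algorithm builds a threshold tree $\mathcal T$ with at most $(1+\delta)k$ leaves such that, for all $x\in\mathbb R^d$, $j\in[s]$, and $c\in P_j$,*
$$\mathbb E\,\|x-\mathcal T(x)\|_1\le O_\delta\big(\log 2j+\log|P_j|\big)\,\|x-c\|_1 .$$
*If $|P_1|+\dots+|P_j|\le k^{1-\gamma}$ for some $\gamma>0$, then the factor is $O_{\delta,\gamma}(1)$.*

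Thus, even with two classes, $m\le k^{0.99}$ high-priority centers receive ratio $O(1)$ in place of $O(\log m)$, using $1.01k$ leaves in place of $2k$.

Theorem 1.1 follows from our main theorem, which concerns ranked centers. For $1\le i\le n$, define
$$\Gamma_n(i)=\min\{\ln 2n,\ \tau\ln 2\tau\},\qquad\text{where}\quad \tau=\frac{\ln 2n}{\ln(2n/i)}.$$
For $i>n$, let $\Gamma_n(i)=\ln 2n$. If $i\le\sqrt{2n}$ then $\tau\le2$, and otherwise $\ln 2n\le2\ln i$. Hence $\Gamma_n(i)=O(\log 2i)$. If $i\le n^{1-\gamma}$, then $\tau\le1/\gamma$ and $\Gamma_n(i)=O_\gamma(1)$.

**Theorem 1.2.** *Given centers $c_1,\dots,c_k$ in order of decreasing priority and an integer $1\le n\le k$, a randomized polynomial-time algorithm builds a threshold tree $\mathcal T$ that always has at most $k+n$ leaves and satisfies, for all $x\in\mathbb R^d$ and $i\in[k]$,*
$$\mathbb E\,\|x-\mathcal T(x)\|_1\le O\Big(\log\frac{2k}{n}\cdot\Gamma_n(i)\Big)\,\|x-c_i\|_1 .$$

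Appendix C shows that each of the two factors is necessary. With at most $2k$ leaves, one of the first $i$ centers can be forced to have ratio $\Omega(\Gamma_k(i))$. With $k+n$ leaves, $c_1$ can be forced to have ratio $\Omega(\log(2k/n))$. In particular, a constant ratio for a single center requires $\Omega(k)$ extra leaves, where Anonymous (2026) showed that $\Omega(\log k)$ are required.

Among guarantees that are nondecreasing in the rank, Theorem 1.2 is therefore optimal at every rank when $n=\Theta(k)$, and at ranks $i\le n^{1-\gamma}$ for every $n$. We do not determine the optimal ratio at the remaining ranks when $n=o(k)$.

## 2 PRIOR WORK

Moshkovitz et al. (2020) proved that the best ratio for trees with $k$ leaves lies between $\Omega(\log k)$ and $O(k)$. Gamlath et al. (2021), Makarychev and Shan (2021), and Esfandiari et al. (2022) obtained polylogarithmic ratios using random cuts. The tight analyses of Gupta et al. (2023) and Makarychev and Shan (2023) use exponential clocks, and our Lemma B.1 recasts that technique as a potential inequality.

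Frost et al. (2020) and Makarychev and Shan (2022) used extra leaves for explainable $k$-means. From the latter paper we take the ideas of working relative to a coordinate-wise median and of placing a center in both children of a node. The work closest to ours is Anonymous (2026), which builds a random-cuts tree and then adds a representative of every class to every leaf. In our algorithm, the priorities influence the cuts from the root onward.

Several ingredients come from other areas. Elkin, Filtser, and Neiman (2015) introduced prioritized guarantees for metric data structures, and a parameter like $\tau$ governs their distance oracles. Shrinking the weight of a contradicted candidate is standard in search with lies and in online learning (Rivest et al., 1980; Littlestone and Warmuth, 1994; Dagan et al., 2021). Our duels are inspired by the streaming algorithm of Assadi and Wang (2020), in which one stored candidate accumulates protection against challengers.

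## 3 PRELIMINARIES

Let $C$ be a set of $k\ge2$ distinct centers. All norms are $\ell_1$ norms. A *cut* $(j,\theta)\in[d]\times\mathbb R$ has the two sides $\{x_j\le\theta\}$ and $\{x_j>\theta\}$. A *threshold tree* is a binary tree with a cut at every internal node and a center of $C$ at every leaf. A random tree has *ratio* $\alpha$ for $c$ if $\mathbb E\|x-\mathcal T(x)\|\le\alpha\|x-c\|$ whenever $c$ is the center nearest to $x$. Our upper bounds hold without this restriction on $x$.

Let $\mu$ be the measure on cuts given by Lebesgue measure in each coordinate. Let $S(a,b)$ be the set of cuts separating points $a$ and $b$, so that $\mu(S(a,b))=\|a-b\|$.

Given nonnegative weights on $C$, a *weighted median* is a point $m$ that is a weighted median in every coordinate. For every cut, the side not containing $m$ carries at most half of the weight.

The algorithm RANDOMCUTS$(A)$ starts with one leaf holding a nonempty set $A$ of centers. It draws independent uniform cuts and applies each one to every leaf whose centers it splits. It stops with $|A|$ leaves, each labeled by its single center. The cuts may be drawn from any set of finite measure that contains all cuts splitting $A$. The following is the only external result in our upper bound.

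**Theorem 3.1** (Gupta et al., 2023). *For every $x\in\mathbb R^d$, the tree $\mathcal T$ returned by* RANDOMCUTS$(A)$ *satisfies*
$$\mathbb E\|x-\mathcal T(x)\|\le\Big(1+\sum_{j=1}^{|A|-1}\frac1j\Big)\min_{c\in A}\|x-c\|.$$

## 4 PRIORITY-AWARE EXPLAINABLE CLUSTERING WITH WEIGHTED CENTERS

We prove Theorem 1.2 through a weighted version. The input is a nonempty set $H\subseteq C$ of *heavy* centers with initial weights $b_c>1$, together with an integer $K\ge1$. The other centers are *light* and have weight $1/K$. Let $N$ be the total initial weight, and let $L=1+\log_{4/3}N$. For heavy $c$, set
$$\varepsilon_c=\frac{\ln b_c}{200L}\le\frac1{200},\qquad \eta_c=\min\Big\{1,\ \frac{4\ln(e/\varepsilon_c)}{\ln b_c}\Big\}.$$
For light $c$, set $\eta_c=1$.

**Theorem 4.1.** *Algorithm* FALLBACKTREE *(Figure 1) returns a tree with at most $k+326N$ leaves such that, for all $x\in\mathbb R^d$ and $c\in C$,*
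$$\mathbb E\|x-\mathcal T(x)\|\le O(\log 2K)\cdot(1+\eta_cL)\,\|x-c\|.$$

Two simple approaches motivate the algorithm. The first is to copy every heavy center to both sides of every cut. This protects those centers but makes the tree too large. We therefore send only a small fraction of a heavy center's weight across each cut. The center then survives several cuts that separate it from a nearby point, while the total weight limits the number of copies.

The second approach helps points that lose their center anyway. The median at the time of the loss is a useful substitute, so one could offer all earlier medians at every leaf. This too costs more than linear size. We keep a single *fallback point*, and replace it by the current median only after a randomized comparison called a *duel*.

**Our algorithm.** Each node $u$ stores:

- weights $w_u(c)$, with total $W_u$ and support $A_u$, the set of *present* centers;
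- a *pivot* $m_u\in\mathbb R^d$ and a reference weight $B_u$, which are fixed throughout a *phase*;
- a fallback point $y_u\in\mathbb R^d$ and integer counters $q_j\ge0$ for $j\in\mathbb Z$.

We omit the subscript $u$ when it is clear. The *near* side of a cut is the side containing the pivot, and the other side is the *far* side.

To *split* a node by a cut *with parameter $p$*, we create a near child and a far child. Both inherit the state of the parent, except for the weights, which change as follows.

- A light center keeps its weight on its own side of the cut and has weight $0$ on the other side.
- A heavy center $c$ of weight $w$ has weight $(1-\varepsilon_cp)w$ on its own side. On the other side, it has weight $\varepsilon_cpw$ if $\varepsilon_cpw\ge\sqrt{b_c}$, and weight $0$ otherwise.

A cut is *regular* at $u$ if it separates $m_u$ from some present center and does not separate $m_u$ from $y_u$. Let $\mathcal R_u$ be the set of regular cuts. For $\omega\in\mathcal R_u$, let $p_u(\omega)$ be the $w_u$-weight of the centers on its far side, divided by $B_u$. Define
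$$\lambda_u(\omega)=\max\Big\{\frac1{\ln(e/p_u(\omega))},\ \frac1{\ln(eB_u)}\Big\},\qquad \Delta_u=\|y_u-m_u\|,\qquad t_u=\Big(\Delta_u+\int_{\mathcal R_u}\lambda_u\,d\mu\Big)^{-1}.$$
The number $t_u$ is finite when $|A_u|\ge2$, because some present center then differs from $m_u$. The rate $\lambda_u$ is lower for unbalanced cuts, since little weight crosses them.

---

**Algorithm FALLBACKTREE**

**Input:** centers $C$, heavy centers $H$ with weights $b_c$, and an integer $K$.
**Output:** a threshold tree.

Create a root with the initial weights. Set $B=N$, let $m$ be a weighted median, and set $y=m$ and all $q_j=0$. The root starts the first phase. Call GROW on the root.

**GROW$(u)$:**

1. If $W_u\le1$ or $|A_u|\le1$, then $u$ is *terminal*. Do one of the following and return.
   - If $u$ is the far child of a regular step and $W_u\le1$, call $u$ *bare* and attach RANDOMCUTS$(A_u)$.
   - Otherwise, attach RANDOMCUTS$(A_u\cup\{\bar y\})$, where $\bar y$ is a center of $C$ nearest to $y$.
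2. Now $u$ is *active*. If $W_u\le\frac34B$, start a new phase: set $B=W_u$, let $m$ be a weighted median for $w_u$, and replace each $q_j$ by $\min\{q_j,\lceil\log_2B\rceil\}$.
3. With probability $1-t_u\Delta_u$, take a *regular step*. Draw $\omega\in\mathcal R_u$ with density proportional to $\lambda_u$. Split $u$ by $\omega$ with parameter $p_u(\omega)$, and call GROW on both children.
4. Otherwise, hold a *duel* at scale $j=\lfloor\log_2\Delta_u\rfloor$.
   - Draw 16 independent uniform cuts from $S(y,m)$. Split $u$ by the first, its near child by the second, and so on, always with parameter $1/2$.
   - In each of the 16 far children, increase $q_j$ by one.
   - In the last near child, set $y=m$ with probability $2^{-q_j}$, and otherwise decrease $q_j$ by one.
   - Call GROW on these 17 nodes.

*Figure 1: Explainable $k$-medians with weighted centers.*

---

The state of an active node always means its state after line 2.

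## 5 ANALYSIS OF THE ALGORITHM

We first derive the two main theorems from Theorem 4.1. We then bound the size of the tree and its cost.

### 5.1 PROOFS OF THEOREMS 1.1 AND 1.2

*Proof of Theorem 1.2.* If $n<2000$, then RANDOMCUTS$(C)$ suffices, because $\Gamma_n(i)\ge\ln2$. Otherwise, let $\nu=n/1000$ and apply Theorem 4.1 with
$$K=\lceil k/\nu\rceil,\qquad H=\{c_i:i<\nu\},\qquad b_{c_i}=\sqrt{\nu/i}.$$
The light centers weigh at most $\nu$ in total, and the heavy centers at most $2\nu$. Hence there are at most $k+978\nu\le k+n$ leaves. Moreover, $\log2K=O(\log(2k/n))$ and $L=O(\ln 2n)$.

For every $i$, we have $1+\eta_{c_i}L=O(\ln2n)$. This is enough when $i>n/10^7$, since then $\Gamma_n(i)=\Omega(\ln2n)$. When $i\le n/10^7$, we have $\ln b_{c_i}\ge\frac14\ln(2n/i)$. Both $L/\ln b_{c_i}$ and $1/\varepsilon_{c_i}$ are then $O(\tau)$, so also $1+\eta_{c_i}L=O(\tau\ln2\tau)$.

The tree has $O(k)$ nodes, and each density $\lambda_u$ is piecewise constant with $O(kd)$ pieces. Only nonzero counters need to be stored, and RANDOMCUTS can skip cuts that split no leaf. The algorithm thus uses polynomially many arithmetic and sampling operations. □

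*Proof of Theorem 1.1.* Rank the centers class by class, and let $n=\lfloor\delta k\rfloor$. If $n=0$, then $k<1/\delta$ and RANDOMCUTS suffices. Otherwise $k/n\le2/\delta$, which gives $\Gamma_n(i)=O_\delta(\Gamma_k(i))$. A center of $P_j$ has rank at most $|P_1|+\dots+|P_j|\le j|P_j|$. Both claims now follow from Theorem 1.2 and the bounds on $\Gamma$ in Section 1. □

### 5.2 STRUCTURE AND SIZE OF THE TREE

**Lemma 5.1.** *In every execution, the following hold.*

*(a) Every split has $p\le1/2$, and its far child has weight at most $\frac32pB\le\frac34B$.*

*(b) A phase contains at most $\lceil\log_2B\rceil+1$ duels. A path from the root meets at most $L$ phases and at most $3L$ duels.*

*(c) For every heavy $c$, the splits on any path satisfy $\prod(1-\varepsilon_cp)\ge b_c^{-1/4}$. Wherever $c$ is present, its weight is at least $b_c^{1/4}>1$.*

*(d) The recursion terminates, and the tree has at most $k+326N$ leaves.*

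*Proof.* (a) Weights never increase along a path, and $m$ was a weighted median when the total weight was $B$. So the centers on the far side of any cut weigh at most $B/2$. For both kinds of split, it follows that $p\le1/2$ and that these centers weigh at most $pB$. The near side sends at most $pB/200$ across.

(b) By (a), every far child is terminal or starts a new phase. A phase is therefore a single path of near children. All its duels have the same scale $j$, and each either decreases $q_j$ or sets $y=m$. Once $y=m$, the phase has no further duels. Since $q_j\le\lceil\log_2B\rceil$ at the start of the phase, the first claim follows.

Along a path, $B$ starts at $N$, stays above $1$, and is multiplied by at most $3/4$ at each new phase. So there are at most $L$ phases. Each duel on the path increases a counter, decreases a counter, or replaces $y$. An increase ends the phase, and a replacement happens at most once per phase. Counters start at zero and stay nonnegative, so there are no more decreases than increases. This gives at most $3L$ duels.

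(c) Consider the regular steps of one phase on the path. Each step but the last leads to a near child in the same phase and reduces the weight by at least $\frac34pB$. The weight stays above $\frac34B$, so the parameters of these steps sum to at most $1/3$. Including the last step, the sum is at most $1$. Over the whole path,
$$\sum p\le L+3L\cdot16\cdot\tfrac12=25L,\qquad\text{and so}\qquad \prod(1-\varepsilon_cp)\ge e^{-50\varepsilon_cL}=b_c^{-1/4}.$$
The weight of $c$ is at least $\sqrt{b_c}$ at the root and immediately after every crossing that it survives. This gives the second claim.

(d) Present centers weigh at least $1/K$, so every split has $p\ge1/(2KN)$. Since $\sum p\le25L$ on every path, the depth is bounded.

Splitting creates no weight. Therefore the total weight of any family of nodes, none an ancestor of another, is at most $N$. Each light center is present in exactly one terminal node. By (c), heavy centers have at most $N$ appearances in terminal nodes. Thus the number of leaves is at most $k+N$ plus the number of terminal nodes that are not bare.

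At most $N$ of the latter are far children of regular steps, as each such node weighs more than $1$. Each remaining one is a far child in a duel or the final near child of a phase. Consider the phases with $(4/3)^l<B\le(4/3)^{l+1}$, for an integer $l\ge0$. None descends from another, so there are at most $N(3/4)^l$ of them. Each has at most $l+2$ duels. The remaining terminal nodes therefore number at most
$$N\sum_{l\ge0}(3/4)^l\big(16(l+2)+1\big)=324N.\qquad\square$$

### 5.3 PROOF OF THEOREM 4.1

If $x\in C$, then $x$ is present along its entire path, and Theorem 3.1 shows that its cost is zero. From now on, fix $x\notin C$.

We consider only the nodes on the path of $x$ at which GROW is called. For an active node $u$, let $u'$ be the next such node, and let $\omega_u$ be the first cut applied at $u$. We write $\mathbb E_u$ for expectation conditioned on the history up to $u$. The sum $\sum_u$ runs over the active nodes of the path, and $\sum_{v\succeq u}$ runs over those from $u$ onward. These sums have boundedly many terms, so conditional expectations may be telescoped.

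The cut $\omega_u$ has density $t_u\lambda_u$ on $\mathcal R_u$ and density $t_u$ on $S(y_u,m_u)$. Define
$$D_u=\|x-y_u\|,\qquad f_u=\mu\big(\mathcal R_u\cap S(x,m_u)\big),\qquad \kappa=2+\ln K.$$

The proof rests on three lemmas. One may think of $t_u$ as the time spent at $u$. The first lemma will bound the distance from $x$ to the fallback point, accumulated over time.

**Lemma 5.2.** $\ \mathbb E\sum_ut_u(\Delta_u+f_u)\le9L$.

The second lemma says that a good fallback point stays good. We prove it in Appendix A.

**Lemma 5.3.** *For every active $u$, we have $\mathbb E_u\sum_{v\succeq u}\|y_v-y_{v'}\|\le8e^4D_u$.*

The third lemma handles bare nodes, which omit the fallback point. Let $F(A)$ be the expected cost of $x$ under RANDOMCUTS$(A)$. Define the *excess* $X_u=\max\{0,F(A_{u'})-\kappa D_u\}$ if $u'$ is bare, and $X_u=0$ otherwise. We prove the following in Appendix B.

**Lemma 5.4.** *(a) For every fixed set $Z$ of cuts of finite measure, $\mathbb E\sum_uX_u\mathbf 1\{\omega_u\in Z\}\le\kappa\,\mu(Z)$.*

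*(b) For every active $u$, we have $\mathbb E_u\sum_{v\succeq u}X_v\le O(\kappa)D_u$.*

We show how the lemmas imply the theorem, and then prove Lemma 5.2.

*Proof of Theorem 4.1.* The size bound is Lemma 5.1(d). Fix $c\in C$, and write $r=\|x-c\|$ and $\mathrm{cost}=\|x-\mathcal T(x)\|$.

**Cost in terms of the fallback point.** By Lemma 5.1(c), a terminal node has at most $K$ present centers. So the factor in Theorem 3.1 is at most $\kappa$ at every terminal node. Also,
$$\|x-\bar y\|\le\|x-y\|+\|y-c\|\le2\|x-y\|+r.$$
Hence, if $v'$ is terminal, bare or not, then $\mathbb E_{v'}[\mathrm{cost}]\le\kappa(2D_{v'}+r)+X_v$. Together with Lemmas 5.3 and 5.4(b), this gives, for every active $u$,
$$\mathbb E_{u'}[\mathrm{cost}]\le O(\kappa)(D_{u'}+r)+X_u.\tag{1}$$

Suppose that $c\in A_u$. A cut of $S(x,y_u)$ lying outside $S(y_u,m_u)\cup S(x,c)$ has $x,c$ on one side and $y_u,m_u$ on the other. Such a cut belongs to $\mathcal R_u\cap S(x,m_u)$. Thus $D_u\le\Delta_u+r+f_u$, and
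$$D_{u'}\le2\Delta_u+f_u+r\qquad\text{whenever }c\in A_u.\tag{2}$$

**Losing the center.** Assign a *damage* to each split on the path of $x$. The damage is $0$ if the cut does not separate $x$ from $c$. Otherwise, it is $1$ for light $c$, and for heavy $c$ it is
$$\min\Big\{1,\ \frac{4\ln(1/(\varepsilon_cp))}{\ln b_c}\Big\}.$$
Let $U_u$ be the total damage before $u$, truncated at $1$, and let $\xi_u=U_{u'}-U_u$.

We claim that $c\notin A_u$ implies $U_u=1$. This is immediate for light $c$. A heavy $c$ disappears only when its weight would fall below $\sqrt{b_c}$. By Lemma 5.1(c), the factors $\varepsilon_cp$ of the separating splits must then have product less than $b_c^{-1/4}$. Their total damage is thus at least $1$.

Consequently, $\sum_u\xi_u\le1$, with equality if $c$ is absent from the terminal node. Moreover, $\xi_u>0$ implies $c\in A_u$.

Next, every regular cut $\omega\in S(x,c)$ satisfies $\lambda_u(\omega)\cdot\mathrm{damage}\le\eta_c$. Both factors are at most $1$, which settles the light case. For heavy $c$, there are two possibilities.

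- If $\lambda_u(\omega)=1/\ln(e/p)$, use $\ln(1/(\varepsilon_cp))\le\ln(e/\varepsilon_c)\ln(e/p)$.
- If $\lambda_u(\omega)=1/\ln(eB_u)$ and $c\in A_u$, use $B_u\ge w_u(c)\ge b_c^{1/4}$, which gives $\lambda_u(\omega)\le4/\ln b_c$.

We need this inequality only when $c\in A_u$, since otherwise $\xi_u=0$. Each of the 16 cuts of a duel has damage at most $\eta_c$. The sets $\mathcal R_u$ and $S(y_u,m_u)$ are disjoint, and $\mu(S(x,c))=r$. Therefore
$$\mathbb E_u[\xi_u]\le16\,\eta_c\,r\,t_u.\tag{3}$$

**Final calculation.** If $c$ is present at the terminal node, the conditional expected cost is at most $\kappa r$. Since $\xi_u$ is determined by the history up to $u'$,
$$\mathbb E[\mathrm{cost}]\le\kappa r+\mathbb E\sum_u\xi_u\,\mathbb E_{u'}[\mathrm{cost}].$$
A bare node is created by a regular step, so $\xi_uX_u\le X_u\mathbf 1\{\omega_u\in S(x,c)\}$. Applying (1), (2), (3), and $\sum_u\xi_u\le1$, we obtain
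$$\mathbb E[\mathrm{cost}]\le O(\kappa)\,r+O(\kappa)\,\eta_cr\ \mathbb E\sum_ut_u(\Delta_u+f_u)+\mathbb E\sum_uX_u\mathbf 1\{\omega_u\in S(x,c)\}.$$
By Lemmas 5.2 and 5.4(a), the right-hand side is $O(\kappa)(1+\eta_cL)\,r$. □

*Proof of Lemma 5.2.* The quantity $\mathbb E\sum_ut_u\Delta_u$ is the expected number of duels on the path, which is at most $3L$.

For the other term, let $\Lambda_u=\ln(eB_u)$ at active nodes and $\Lambda_u=0$ at the terminal node. This quantity never increases, and it starts at $1+\ln N\le L$. A cut $\omega\in\mathcal R_u\cap S(x,m_u)$ sends $x$ to the far child.

If that child is terminal, then $\Lambda$ drops by $\ln(eB_u)\ge1/\lambda_u(\omega)$. Otherwise the child starts a new phase, and by Lemma 5.1(a), $\Lambda$ drops by at least
$$\ln\frac2{3p}\ge\frac16\ln\frac ep\ge\frac1{6\lambda_u(\omega)}.$$
The first inequality holds for $p\le1/2$ because $5\ln2\ge1+6\ln(3/2)$. Integrating against the density $t_u\lambda_u$ gives $\mathbb E_u[\Lambda_u-\Lambda_{u'}]\ge t_uf_u/6$. Summing along the path yields $\mathbb E\sum_ut_uf_u\le6L$. □

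## AI USE STATEMENT

An AI model produced the results, proofs, and text of this paper.

## A BOUNDING THE MOVEMENT OF THE FALLBACK POINT

*Proof of Lemma 5.3.* For $D\ge0$ and counters $q$, define
$$\phi_j(D)=\frac14\min\Big\{2^j,\frac{D^2}{2^j}\Big\},\qquad \Phi(D,q)=D+\sum_{j\in\mathbb Z}2^{-q_j}\phi_j(D).$$
Summing two geometric series gives $\sum_j\phi_j(D)\le D$, so $D\le\Phi\le2D$. For almost every $D$, we also have $0\le\sum_j\phi_j'(D)\le\sum_{2^j\ge D}D/2^{j+1}\le1$. Thus, for fixed $q$, every difference quotient of $\Phi$ in $D$ lies in $[1,2]$.

**Effect of a step.** A regular step changes neither $y$ nor $q$. Consider a duel at scale $j$. Write $\Delta=\|y-m\|\in[2^j,2^{j+1})$, $z=2^{-q_j}$, and $\phi=\phi_j(D)$. Let $\pi$ be the fraction of the cuts in $S(y,m)$ that have $x$ on their near side. These cuts separate $x$ from $y$, so $\pi\le\min\{1,D/\Delta\}$. It follows that
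$$\|x-m\|=D+(1-2\pi)\Delta,\qquad \frac{\pi^2\Delta}8\le\phi\le\frac\Delta4 .$$
The duel has three possible outcomes for $x$.

- With probability $1-\pi^{16}$, it enters a far child, and $\Phi$ decreases by $z\phi/2$.
- With probability $\pi^{16}(1-z)$, the counter decreases, and $\Phi$ increases by $z\phi$.
- With probability $\pi^{16}z$, the fallback point moves by $\Delta$, and $\Phi$ changes by $\sigma(1-2\pi)\Delta$ for some $\sigma\in[1,2]$.

The expected change of $\Phi$, plus one quarter of the expected movement of $y$, is therefore at most
$$z\Big[\pi^{16}\Big(\sigma(1-2\pi)\Delta+\frac\Delta4+\phi\Big)-(1-\pi^{16})\frac\phi2\Big].\tag{4}$$

*Case $\pi\ge3/4$.* Here $\sigma(1-2\pi)\Delta\le-\Delta/2$, so (4) is nonpositive.

*Case $\pi<3/4$.* The bracket in (4) is at most
$$\frac52\pi^{16}\Delta-(1-\pi^{16})\frac{\pi^2\Delta}{16}\le\frac{\pi^2\Delta}{16}\big(41\pi^{14}-1\big)\le0,$$
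because $41(3/4)^{14}<1$.

**Effect of a new phase.** Suppose that line 2 replaces $B$ by $B'\le\frac34B$. Each $2^{-q_j}$ grows by at most $1/B'$, so $\Phi$ grows by a factor of at most $1+1/B'$. Let $\beta(B)=\exp(4-4/B)$, which lies in $[1,e^4]$ since $B>1$. Then $\beta(B')\le\beta(B)e^{-1/B'}$, so line 2 does not increase $\beta\Phi$.

Combining the two effects and using $\beta\ge1$, we get, for every active $v$,
$$\mathbb E_v\Big[\beta(B_{v'})\Phi_{v'}+\tfrac14\|y_v-y_{v'}\|\Big]\le\beta(B_v)\Phi_v .$$
Telescoping from $u$ bounds the expected total movement by $4\beta(B_u)\Phi_u\le8e^4D_u$. □

## B PROOF OF LEMMA 5.4

We begin with an inequality for RANDOMCUTS. Let cuts from $\bigcup_{c\in C}S(x,c)$ arrive as a Poisson process with intensity $\mu$ per unit of time. Let $d_c=\|x-c\|>0$, and let $h_c$ be the first arrival time of a cut in $S(x,c)$. Define
$$G(A)=\mathbb E\max_{c\in A}d_ch_c,\qquad G(\varnothing)=0.$$
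The function $G$ is monotone. Each $d_ch_c$ is exponential with mean $1$, so for nonempty $A$,
$$G(A)\le\int_0^\infty\min\{1,|A|e^{-z}\}\,dz=1+\ln|A|.$$
Write $A^\omega$ for the members of $A$ on the same side of $\omega$ as $x$.

**Lemma B.1.** *For every nonempty $A\subseteq C$, we have $F(A)\le\int\big(G(A)-G(A^\omega)\big)\,d\mu(\omega)$.*

*Proof.* Run RANDOMCUTS$(A)$ on the arriving cuts, and let $\hat c$ be the center it assigns to $x$. Let $c^*$ maximize $h_c$ over $A$. Before time $h_{c^*}$, the leaf of $x$ contains $c^*$. During this period, any cut separating $x$ from a center in that leaf splits the leaf and removes that center. Hence $h_{\hat c}=\max_{c\in A}h_c$.

Let $g(t)=\max_{c\in A}d_c(h_c-t)^+$. We claim that
$$g(0)-g(t)\ge d_{\hat c}\min\{t,h_{\hat c}\}.\tag{5}$$
If $t\ge h_{\hat c}$, then $g(t)=0$ and (5) is clear. Otherwise, let $c$ attain $g(t)$. We have $d_c(h_c-t)\ge d_{\hat c}(h_{\hat c}-t)>0$ and $h_c\le h_{\hat c}$, so $d_c\ge d_{\hat c}$. Therefore $g(0)\ge d_ch_c=g(t)+d_ct\ge g(t)+d_{\hat c}t$.

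Since the process has independent increments, $\mathbb Eg(t)=\mathbb E\,G(\{c\in A:h_c>t\})$. Two or more cuts arrive by time $t$ with probability $O(t^2)$, so
$$\mathbb E[g(0)-g(t)]=t\int\big(G(A)-G(A^\omega)\big)\,d\mu(\omega)+O(t^2).$$
Take expectations in (5), divide by $t$, and let $t\downarrow0$. By monotone convergence, the right-hand side tends to $\mathbb E\,d_{\hat c}=F(A)$. □

*Proof of Lemma 5.4.* For each cut $\omega$, define
$$\psi_u(\omega)=\begin{cases}G(A_u^\omega)&\text{if }A_u^\omega\text{ has at most }K\text{ members, all of them light},\\ \kappa&\text{otherwise.}\end{cases}$$
Then $0\le\psi_u\le\kappa$. Since $A_u$ only shrinks along the path, $\psi_u(\omega)$ never increases.

Fix an active $u$, and let $\lambda_0=1/\ln(eB_u)$. Let $\mathcal B_u$ be the set of regular cuts that would send $x$ to a bare node. Fix $\omega\in\mathcal B_u$, and put $A=A_u^\omega$. By Lemma 5.1(c), no heavy center is present in a bare node. So $A$ consists of at most $K$ light centers, and it is exactly the set of centers present in that node. In particular, $p_u(\omega)B_u\le1$, which gives $\lambda_u(\omega)=\lambda_0$.

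Now consider any cut $\zeta\notin S(x,y_u)$ that separates $x$ from a member of $A$. It also separates $y_u$ from that member. Hence $\zeta$ either lies in $S(y_u,m_u)$ or is regular. In both cases, the density of $\omega_u$ at $\zeta$ is at least $t_u\lambda_0$. If $\omega_u=\zeta$, then $A_{u'}^\omega\subseteq A^\zeta$, because light centers do not cross cuts. Therefore
$$\mathbb E_u\big[\psi_u(\omega)-\psi_{u'}(\omega)\big]\ge t_u\lambda_0\int_{\zeta\notin S(x,y_u)}\big(G(A)-G(A^\zeta)\big)\,d\mu(\zeta)\ge t_u\lambda_0\big(F(A)-\kappa D_u\big).$$
The last step uses Lemma B.1, $G(A)\le\kappa$, and $\mu(S(x,y_u))=D_u$.

The left-hand side is nonnegative, so we may take the positive part on the right. The density of $\omega_u$ on $\mathcal B_u$ is exactly $t_u\lambda_0$. Integrating over $\omega$ shows that, for every set $Z$ determined by the history up to $u$,
$$\mathbb E_u\big[X_u\mathbf 1\{\omega_u\in Z\}\big]\le\mathbb E_u\int_Z(\psi_u-\psi_{u'})\,d\mu.\tag{6}$$
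For fixed $Z$, the right-hand side telescopes along the path. This proves (a).

For (b), note that a cut in $\mathcal B_u$ separates $m_u$ from $x$ but not from $y_u$. Thus $\mathcal B_u\subseteq S(x,y_u)$. Let $\Psi_u=\int_{S(x,y_u)}\psi_u\,d\mu$, so that $0\le\Psi_u\le\kappa D_u$. Apply (6) with $Z=S(x,y_u)$. Since $S(x,y_{u'})\subseteq S(x,y_u)\cup S(y_u,y_{u'})$, we obtain
$$\mathbb E_u[X_u]\le\mathbb E_u\big[\Psi_u-\Psi_{u'}+\kappa\|y_u-y_{u'}\|\big].$$
Telescoping and applying Lemma 5.3 gives the bound $(1+8e^4)\kappa D_u$. □

## C LOWER BOUNDS FOR PRIORITY-AWARE EXPLAINABLE CLUSTERING

This appendix justifies the optimality claims of Section 1. Let $\alpha_i\ge1$ denote the ratio of a random tree for $c_i$.

Part (a) below combines the hitting-set instances of Gupta et al. (2023) with the leaf-counting argument of Anonymous (2026, Appendix D). Part (b) applies a standard sphere-packing argument to a code instance like that of Moshkovitz et al. (2020). It makes no use of priorities, and we include it to certify tightness.

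**Theorem C.1.** *(a) For $1\le n\le k$, there are $k$ centers for which every random tree with finite ratios and at most $k+n$ leaves in expectation has $\alpha_1\ge(\lfloor\log_2(k/n)\rfloor-1)/4$.*

*(b) For $1\le i\le k$, there are $k$ centers for which every random tree with at most $2k$ leaves has $\max_{j\le i}\alpha_j=\Omega(\Gamma_k(i))$.*

In both constructions, the relevant centers lie in $\{0,1\}^d$. We bring the number of centers up to $k$ by adding centers at distance more than $d$ from this cube.

*Proof of (a).* Let $\ell=\lfloor\log_2(k/n)\rfloor$. We may assume that $\ell\ge3$. Take $n$ blocks of coordinates, each indexed by $\mathbb F_2^\ell$, and let $c_1=0$. For each block and each nonzero $a\in\mathbb F_2^\ell$, add the center that equals $\langle a,z\rangle\in\{0,1\}$ at coordinate $z$ of that block and is zero elsewhere. This gives $1+n(2^\ell-1)\le k$ centers. Each of the $n2^\ell$ unit vectors $\mathbf e_j$ is at distance $1$ from $c_1$, and at distance at least $2^{\ell-1}-1\ge2^{\ell-2}$ from every other center.

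Since all ratios are finite, each center is almost surely assigned to itself. Let $I$ be the set of coordinates tested with a threshold in $[0,1)$ on the path of $c_1$. Within each block, the members of $I$ span $\mathbb F_2^\ell$. Otherwise some nonzero $a$ would be orthogonal to all of them, and its center would reach the leaf of $c_1$. Hence $|I|\ge n\ell$.

The vectors $\mathbf e_j$ with $j\in I$ leave the path of $c_1$ at distinct nodes. They therefore reach distinct leaves, none of which contains $c_1$. Every center labels at least one leaf, so in expectation at most $n$ of these leaves are labeled $c_1$. Summing the costs of all unit vectors gives
$$\alpha_1\cdot n2^\ell\ge(n\ell-n)\,2^{\ell-2}.\qquad\square$$

*Proof of (b).* Let $\alpha=\max_{j\le i}\alpha_j$, $a=\ln(2k/i)\ge\ln2$, and $\tau=\ln(2k)/a$. Since $\alpha\ge1$, we may assume that $\tau$ exceeds a large constant. Set
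$$\ell=\lfloor\log_2i\rfloor-2,\qquad g=\lceil8a/\ln\tau\rceil,\qquad \rho=8g/\ell.$$
We have $\ln i=(\tau-1)a$, so $\ell\ge\tau a$ for large $\tau$. Hence
$$\rho\le\frac8{\tau a}+\frac{64}{\tau\ln\tau}\le\tau^{-1/2}.\tag{7}$$

Let $c_1,\dots,c_i\in\{0,1\}^d$ be distinct words of a Hadamard code, so that any two are at distance $d/2$. Choose $J\in[i]$ uniformly. Obtain $x$ from $c_J$ by flipping each bit independently with probability $\rho$.

Fix a tree with at most $2k$ leaves. On the cube, we may assume that every node reads a bit and that no path reads a bit twice. The event $\mathcal T(x)=c_J$ is covered by the following three events.

1. The point $x$ reaches a leaf labeled $c_J$ of depth less than $\ell$. At most $2^\ell\le i/4$ leaves have such depth, so this has probability at most $1/4$.
2. The point $x$ reaches a leaf labeled $c_J$ after at least $g$ flipped bits have been read. The label and path of a leaf determine $J$ and these flips, so each leaf contributes at most $\rho^g/i$. By (7), the total is at most $e^a\rho^g\le e^{-3a}\le1/8$.
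3. At least $\ell$ bits are read, and fewer than $g$ of the first $\ell$ are flipped. Each newly read bit is flipped independently with probability $\rho$. By Chebyshev's inequality, this has probability at most $8g/(7g)^2\le1/4$.

So $\mathcal T(x)\ne c_J$ with probability at least $1/4$. The center nearest to $x$ is among $c_1,\dots,c_i$, and $\mathbb E\|x-c_J\|=\rho d$. Averaging over the random tree, we obtain
$$\frac d8-\rho d\le\mathbb E\|x-\mathcal T(x)\|\le\alpha\rho d.$$
Thus $2\alpha\ge\alpha+1\ge1/(8\rho)$. By (7) and $\tau a=\ln2k$, we conclude that $\alpha=\Omega(\min\{\ln2k,\ \tau\ln\tau\})=\Omega(\Gamma_k(i))$. □
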